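# Tight Memory–Computation Tradeoffs for Amortized Quadratic Optimization, and Sparse Linear Solves in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An amortized optimizer prepares a memory offline and then solves each new instance with at most $K$ gradient calls. We determine, up to logarithmic factors, how large this memory must be for parametric quadratic problems when both its content and the online algorithm are arbitrary. With $n$ variables, $d$ parameters, condition number $\kappa$ and exact fixed-point gradients, the answer is $\tilde\Theta(n\min\{d,n/K\})$ bits. This holds until $K$ reaches about $\min\{\sqrt\kappa,n\}$, where the memory drops to zero.

The upper bound extends to all nonsingular linear systems and also saves running time. After polynomial-time preprocessing into $\tilde O(n^{3/2})$ bits, each new right-hand side is solved to high accuracy in $\tilde O(\sqrt n\,\mathrm{nnz}(A))$ bit operations. For sparse matrices of polynomial condition number this is $\tilde O(n^{3/2})$, whereas a stored inverse and the fastest known solver both take about $n^2$. The algorithm rounds the scaled inverse to an integer matrix by a low-rank correction and evaluates that matrix by modular arithmetic. The lower bound rests on a direct product theorem for adaptive matrix–vector queries.

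## 1 Introduction

Regression, linear-quadratic control and physical simulation all produce long sequences of optimization problems that share a matrix and differ in a vector. When each answer is needed quickly, it pays to study the shared part once and store what was learned. The stored object may be a table of solutions, a factorization, a preconditioner or a trained network. This practice is known as *amortized optimization* [2, 3].

Pan, Castellano, Shen and Mallada [1] asked how the amount of stored information trades against the number $K$ of online gradient steps. They analyzed one method, which retrieves the nearest stored solution and refines it by projected gradient descent. They showed that its table must be exponentially large in the number of parameters, already on a quadratic family. Their bounds concern that method and leave open the complexity of the problem itself:

> *If the memory may hold anything, and the online algorithm may do anything with it, how many bits are needed to solve every instance with $K$ gradient calls?*

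We answer this question for quadratic families. Two extremes are classical. One can store the inverse Hessian and make no calls, or store nothing and make about $\min\{\sqrt\kappa,n\}$ calls. We find the whole curve between them. The method that attains it is neither a warm start nor a stored preconditioner.

**Table 1.** Costs for $d=n$ when $\kappa\ge n^2$ and $1/\varepsilon$ are polynomial in $n$. Logarithmic factors are omitted. The last column assumes $\mathrm{nnz}(A)=\tilde O(n)$.

| Method | Memory | Gradient calls | Online bit operations |
|---|---|---|---|
| Nearest-neighbor warm start [1] | exponential in $n$ | $K$ | at least $nK$ |
| Stored inverse | $n^2$ | $0$ | $n^2$ |
| No preprocessing [5] | $0$ | $n$ | $n^2$ |
| **Theorem 1** | $n^2/K$, optimal | $K$ | polynomial |
| **Theorem 2(b)** | $n^{3/2}$ | $\sqrt n$ | $n^{3/2}$ |

**Paper contributions.**

- *An optimal scheme (Theorems 1 and 2(a)).* For every nonsingular matrix, $\tilde O(n^2/K)$ stored bits reduce each solve to $K$ matrix–vector products. Conditioning and accuracy enter only through logarithms.
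- *A matching lower bound (Theorem 1).* No scheme does better by more than logarithmic factors, even with randomization and unlimited computation. This covers every learned predictor or optimizer whose problem-specific data fit in the memory.
- *Subquadratic sparse solves (Theorem 2(b); Corollary 2).* Preprocessing saves a factor $\sqrt n$ over the best known bit complexity for general sparse systems. Nothing is assumed about the sparsity pattern or the signs of the entries.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the results and outlines the proofs. Section 5 concludes. Complete proofs are in Appendices A–C.

## 2 Related Literature

**Amortized optimization and learning to optimize.** The surveys [2, 3] describe many ways to learn solutions or update rules. Guarantees such as those in [4] concern the generalization of a given architecture. Our starting point is [1]. For strongly convex families it bounds the table size between $(\rho^K/\sqrt\varepsilon)^d$ and $(\rho^K/\varepsilon)^d$, up to problem constants, where $\rho=1-1/\kappa$. It lists more expressive predictors and the exponential dependence on $d$ as open directions. It treats a wider class of objectives than we do, but one algorithm.

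**Sparse and black-box linear solvers.** Over large finite fields, Eberly et al. [10] use block Krylov data to solve each system with $O(\sqrt n)$ products and $\tilde O(n^{3/2})$ further operations. Over the reals, the known analyses of depth-$K$ block Krylov methods use about $K$ words per number [8, 9]. This cancels the saving in memory.

Kelner [5] recently reached $\tilde O(n\,\mathrm{nnz}(A))$ bit operations without preprocessing, by applying Dixon's lifting [6] to a slightly perturbed system. The idea of perturbing to make lifting cheap, which we use in Lemma 1, is his. Liu, Nguyen and Yang [7] make the solution integral before lifting by multiplying it by the determinant. Lifting all the way to the determinant takes about $n$ steps. Our new ingredient is a stored correction that lets it stop after $K$ steps. We know of no earlier subquadratic bit bound per right-hand side for general sparse matrices of polynomial condition number, whatever the preprocessing.

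**Lower bounds and offline advice.** Without advice, about $\sqrt\kappa$ products are necessary for positive definite systems, for deterministic [11] and randomized [12, 13] algorithms. The results of [14, 15] restrict *working* memory, which is a different resource. For inverting permutations, the product of advice and queries is governed by Hellman's checkpoint method [16] and Yao's lower bound [17]. Theorem 1 is a numerical analogue, and our stored vectors play the role of checkpoints. Removing advice through a direct product theorem is a standard strategy [18]. Our passage from real to fixed-point queries adapts the lattice technique of Gribelyuk et al. [19].

## 3 Problem Setup

### 3.1 Parameterized quadratic problem

Let $n\ge2$ and $1\le d\le n$. For $\theta\in\mathbb R^d$ with $\|\theta\|\le1$, consider

$$f^\star(\theta)=\min_{x\in\mathbb R^n}f(x;\theta),\qquad f(x;\theta)=\tfrac12x^\top Ax-\langle(\theta,0),x\rangle. \tag{1}$$

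The hard instance for the strongly convex case in [1] has this form. Fix an accuracy $\varepsilon\in(0,1]$. Norms are Euclidean or spectral unless marked otherwise.

**Assumption 1.** The matrix $A$ is symmetric, with $\kappa^{-1}I\preceq A\preceq I$ and $\kappa\ge2$.

**Assumption 2.** The entries of $A$, of $\theta$ and of all query points are *words*: integer multiples of $2^{-w}$ of absolute value at most $2^w$. Here $w\ge C_0\log(n\kappa/\varepsilon)$ is an integer and $C_0$ is a large absolute constant.

**Assumption justification.** Memory has to be counted in bits, since one real number could encode all of $A$. Under Assumption 2 the gradient at a query point has $O(w)$ bits per coordinate and can be computed exactly. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of the word length.

### 3.2 Amortized optimization framework

**Offline phase.** An arbitrary procedure reads $A$ and writes a string $\mathcal D\in\{0,1\}^M$.

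**Online phase.** An arbitrary procedure receives $\mathcal D$ and $\theta$. It makes at most $K$ adaptive calls to the exact oracle $x\mapsto\nabla_xf(x;\theta)$ and returns a point $\hat x$. Function values add nothing, since they can be computed from gradients.

**Goal.** Both phases know $n,d,\kappa,\varepsilon,w,K$, and they may share a random string free of charge. For every admissible $A$ and $\theta$, we require $f(\hat x;\theta)-f^\star(\theta)\le\varepsilon$ with probability at least $2/3$.

**Definition 1 (Memory complexity).** $M(K,\varepsilon)$ is the least $M$ for which such a pair of procedures exists.

## 4 Main results: the memory–computation tradeoff

### 4.1 Quadratic families

**Theorem 1.** *There are absolute constants $c,C>0$ for which the following holds under Assumptions 1 and 2. Put $\bar\kappa=\min\{\kappa,n^2\}$.*

***(Upper bound).*** *For $1\le K\le n$,*
$$M(K,\varepsilon)\le C\,w\,n\min\{d,\ n/K\}.$$
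*Both phases can be taken deterministic and polynomial-time.*

***(Lower bound).*** *For $1\le K\le c\sqrt{\bar\kappa}/\log^2\bar\kappa$,*
$$M(K,\varepsilon)\ge \frac{c}{\log^4\bar\kappa}\;n\min\{d,\ n/K\}.$$

The upper bound is proved in Appendix A and the lower bound in Appendix C.

**Phase transitions in $K$.** No memory is needed once $K\ge\min\{n,C\sqrt\kappa\log(\kappa/\varepsilon)\}$, because the online phase can then read $A$ or run an accelerated gradient method. Up to logarithms, Theorem 1 therefore covers every budget:

- While $K$ is below both $n/d$ and $\sqrt{\bar\kappa}$, online calls save nothing, and storing the whole solution map is optimal.
- Between $n/d$ and $\sqrt{\bar\kappa}$, the product of memory and calls is $n^2$.
- Beyond $\sqrt{\bar\kappa}$, the memory is zero.

**Drivers of memory complexity.** The condition number sets where the curve ends. Before that point, conditioning and accuracy matter only logarithmically. The dependence on the parameter dimension is at most linear.

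**Remark 1 (Stored preconditioners need quadratic memory).** Let $\kappa$ be large. Suppose that $\mathcal D$ alone determines a matrix $P\succ0$ relative to which $A$ has condition number at most $\kappa^{1/4}$. Take $A$ to be $T_X^\top T_X$, scaled and rounded, where $T_X=\begin{pmatrix}I&X\\0&I\end{pmatrix}$ has nearly equal blocks and $\|X\|\le\kappa^{1/4}/2$. Two such matrices have relative condition number $\Omega(\|X-X'\|^4)$. They can thus share $P$ only if $\|X-X'\|=O(\kappa^{1/8})$. Comparing volumes gives $M=\Omega(n^2\log\kappa)$.

### 4.2 General linear systems and online running time

The upper bound needs neither symmetry nor definiteness.

**Theorem 2.** *Let $A\in\mathbb Z^{n\times n}$ be nonsingular, and let the word length $L\ge2$ satisfy $n,\|A\|,\|A^{-1}\|\le2^L$. Each memory below lets a deterministic polynomial-time online algorithm compute, for every $b\in\mathbb Z^n$ with $\|b\|\le2^L$, a vector $\hat x$ with*
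$$\|\hat x-A^{-1}b\|\le2^{-L}\|A^{-1}b\|.$$

*(a) For every integer $1\le t\le n$, there is a memory of $O(n^2L/t)$ bits with which the online algorithm uses $O(t)$ products of $A$ with vectors of $4L$-bit integers. It is computable in deterministic polynomial time.*

*(b) There is a memory of $O(n^{3/2}L)$ bits with which the online algorithm uses $O(\sqrt n)$ such products and $\tilde O(n^{3/2})$ other bit operations. The total online cost is $\tilde O(\sqrt n\,\mathrm{nnz}(A))$ bit operations. The memory is computable in expected polynomial time and is always correct.*

Both parts use the following two algorithms. Appendices A and B give the two constructions of $F$.

> **Algorithm 1: Offline integral rounding**
> 1. Set $p=2^{4L}$ and $B=I+pA$.
> 2. Find positive integers $N,\ell$ and a low-rank integer matrix $F$ with
> $$Z:=NB^{-1}-B^{-1}FB^{-1}\in\mathbb Z^{n\times n},\qquad p\|F\|\le N\le p^\ell. \tag{2}$$
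> 3. Store $N$, $\ell$ and a factorization of $F$.

> **Algorithm 2: Online modular evaluation**
> 1. Compute $z=B^{-1}b\bmod p^\ell$.
> 2. Compute $z'=B^{-1}(Nb-Fz)\bmod p^\ell$, with entries in $(-p^\ell/2,\,p^\ell/2]$.
> 3. Return $pz'/N$, rounded to multiples of $1/p$.

**Regression and parameter-dependent constraints.** The optimality conditions of ridge regression with a fixed sparse design form a fixed sparse linear system. So do those of an equality-constrained quadratic program whose parameter enters the linear cost and the right-hand side of the constraints. Linear-quadratic tracking is an example. Theorem 2 applies to these systems whenever they are nonsingular.

### 4.3 Memory-based acceleration

The unaided optimizer needs about $K_0=\min\{\sqrt\kappa,n\}$ calls. Substituting $K=\alpha K_0$ in Theorem 1 gives the price of a speedup by the factor $1/\alpha$.

**Corollary 1.** *Let $d=n$. If $\alpha K_0$ is a positive integer and $\alpha\le c/\log^2\bar\kappa$, then $M(\alpha K_0,\varepsilon)=\tilde\Theta\big(n^2/(\alpha K_0)\big)$.*

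Thus the first substantial speedup costs about $n^2/K_0$ bits, and after that the cost is linear in the speedup. Memory also removes ill-conditioning from non-quadratic families when a fixed matrix accounts for it.

**Corollary 2.** *Let $A$ satisfy Assumptions 1 and 2. Let $f$ be any twice differentiable family, over any parameter set, with $\chi^{-1}A\preceq\nabla_x^2f(x;\theta)\preceq A$ everywhere. With $\tilde O(n^{3/2})$ bits stored beside $A$, one gradient call and $\tilde O(\sqrt n\,\mathrm{nnz}(A))$ bit operations give a step that multiplies the optimality gap by at most $1-3/(4\chi)$.*

*Proof.* Scale and round the gradient $g$ to $O(w)$ bits. Theorem 2(b) gives $v$ with $\|v-A^{-1}g\|_A\le\frac12\|g\|_{A^{-1}}$. The step $-v$ decreases $f$ by at least
$$g^\top v-\tfrac12\|v\|_A^2=\tfrac12\|g\|_{A^{-1}}^2-\tfrac12\|v-A^{-1}g\|_A^2\ge\tfrac38\|g\|_{A^{-1}}^2.$$
Strong convexity gives $\|g\|_{A^{-1}}^2\ge(2/\chi)(f-f^\star)$. ∎

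### 4.4 Proof framework

**$O(\cdot)$ proof.** The matrix $pB^{-1}$ is close to $A^{-1}$. Since $B\equiv I\pmod p$, each base-$p$ digit of a modular solution costs one product with $A$. A few modular digits usually say nothing about the real solution, because its denominator is about $n$ words long. We cut that denominator into about $n/K$ pieces and store two short vectors for each piece. This gives the correction $F$ in (2). The vector $Zb$ is then integral and only $O(K)$ words long, so $O(K)$ digits determine it.

**$\Omega(\cdot)$ proof.** Guessing the memory solves many instances at once with probability about $2^{-M}$. We choose a random Hessian whose spectrum is spread over many scales. Solving $4r$ instances then reveals $r$ almost flat directions. Gaussian conditioning attaches a nilpotent matrix to any run of $T$ adaptive queries. Outside an event of probability $e^{-\tilde\Omega(nr)}$, success forces a minor of its resolvent to violate Chebyshev's inequality for polynomials. The argument remains valid for $T$ nearly linear in $n$, which allows $r$ to be nearly $n/K$.

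## 5 Conclusion, Limitations, and Future Work

For quadratic families, the exchange rate between offline memory and online gradient calls is now known up to logarithms, over all algorithms. The same construction shows that every polynomially conditioned sparse system can be solved in subquadratic bit complexity after preprocessing.

**Limitations and future work.** The tight bound is for quadratics, and Corollary 2 gives only an upper bound beyond them. The algorithm needs exact fixed-point products, and we do not know the tradeoff for noisy gradients. The offline phase is polynomial but uses Smith forms and lattice reduction. We have not optimized or implemented it. The hard matrices are dense, so Theorem 1 does not show that time $n^{3/2}$ is optimal for sparse systems. The logarithmic gaps also remain open.

## Appendix A. Proof of Theorem 2(a) and the upper bound in Theorem 1

Let $p=2^{4L}$ and $B=I+pA$. The determinant of $B$ is odd, and its least singular value is at least $2^{3L}-1$. We have

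$$\|B^{-1}\|\le2^{-L-2},\qquad\|B\|\le2^{6L},\qquad pB^{-1}=A^{-1}-B^{-1}A^{-1}. \tag{3}$$

Call an integer vector *short* if its norm is at most $2^{7L}$. Write $\{\cdot\}$ for the entrywise fractional part. Every $y\in\mathbb Z^n$ is congruent modulo $B\mathbb Z^n$ to the short vector $B\{B^{-1}y\}$. Congruences between matrices are meant column by column.

**Lemma 1 (Lifting, after [5, 6]).** *Given $y\bmod p^\ell$, one can compute $B^{-1}y\bmod p^\ell$ with $\ell$ products of $A$ with vectors in $\{0,\dots,p-1\}^n$ and $O(n\ell L)$ other bit operations.*

*Proof.* Let $y_0,\dots,y_{\ell-1}$ be the base-$p$ digit vectors of $y$. Starting from $c_0=0$, set
$$z_i=(y_i+c_i)\bmod p,\qquad c_{i+1}=(y_i+c_i-z_i)/p-Az_i.$$
Then $pc_{i+1}=y_i+c_i-Bz_i$. Multiplying by $p^i$ and summing gives $y\equiv B\sum_ip^iz_i\pmod{p^\ell}$. The carries have $O(L)$ bits because $\|c_{i+1}\|_\infty\le\|c_i\|_\infty/p+2^{7L}$. ∎

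**Lemma 2 (Correctness of Algorithm 2).** *If (2) holds, Algorithm 2 attains the accuracy in Theorem 2 with $2\ell$ products by $A$.*

*Proof.* Reduction modulo $p^\ell$ is a ring homomorphism on the rationals with odd denominator, so $z'\equiv Zb\pmod{p^\ell}$. The vector $Zb$ is integral, and (2) and (3) give $\|Zb\|<N/2\le p^\ell/2$. Hence $z'=Zb$. By (3),
$$\frac pNZb-A^{-1}b=-B^{-1}A^{-1}b-\frac pNB^{-1}FB^{-1}b.$$
Since $\|b\|\le2^L\|A^{-1}b\|$, each term on the right has norm at most $2^{-L-2}\|A^{-1}b\|$. So does the final rounding error, because $\|A^{-1}b\|\ge2^{-L}$ when $b\ne0$. ∎

**Lemma 3 (Integral rounding of the inverse).** *Let $\beta\ge2$ be an integer. There are integers $1\le N_0\le\beta$ and $r\le2\log_\beta|\det B|$, and matrices $U\in\mathbb Z^{n\times r}$ and $D\in\mathbb Z^{r\times r}$, with the following properties.*

1. *The columns of $U$ are short. The matrix $D$ has at most $3r$ nonzero entries, each of absolute value at most $\beta$. The matrix $D^\top U^\top B^{-1}$ is integral.*
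2. *For every multiple $N$ of $N_0$, there is $E\in\mathbb Z^{n\times r}$ with short columns such that both $B^{-1}ED^\top$ and $NB^{-1}-B^{-1}ED^\top U^\top B^{-1}$ are integral.*
3. *Each of the groups $N_0(\mathbb Z^n/B\mathbb Z^n)$ and $N_0(\mathbb Z^n/B^\top\mathbb Z^n)$ is generated by at most $r/2$ elements.*

*All these objects are computable in polynomial time.*

*Proof.* Compute a Smith form $PBQ=\mathrm{diag}(\nu_1,\dots,\nu_n)$, with $P,Q$ unimodular and $\nu_n\mid\dots\mid\nu_1$ positive [20]. Let $a_i^\top$ be the rows of $P$ and $v_i$ the columns of $P^{-1}$. Then

$$\sum_iv_ia_i^\top=I,\qquad \nu_iv_i\in B\mathbb Z^n,\qquad B^\top a_i\in\nu_i\mathbb Z^n. \tag{4}$$

Let $i_0$ be the number of $\nu_i$ that exceed $\beta$. Put $N_0=\nu_{i_0+1}$, with $\nu_{n+1}=1$. For $i\le i_0$, expand $\nu_i=\sum_{j=0}^{J_i}\gamma_{ij}\beta^j$ in base $\beta$, where $J_i=\lfloor\log_\beta\nu_i\rfloor\ge1$. Let $r=\sum_{i\le i_0}(J_i+1)$. Then $2i_0\le r\le2\log_\beta|\det B|$. Multiplication by $N_0$ kills all but $i_0$ cyclic factors, and $B^\top$ has the same Smith form as $B$. This proves property 3.

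Index the standard basis of $\mathbb Z^r$ as $e_{ij}$, with $i\le i_0$ and $0\le j\le J_i$. Let $H$ be the $n\times r$ matrix with columns
$$He_{ij}=\{\beta^ja_i/\nu_i\},$$
and put $U=B^\top H$. By (4), the columns of $U$ are integral, and they are short. Let the columns of $D$ be, for each $i\le i_0$,
$$\beta e_{ij}-e_{i,j+1}\quad(0\le j<J_i)\qquad\text{and}\qquad\sum_j\gamma_{ij}e_{ij}.$$
This is the gadget basis of [21]. Modulo $\mathbb Z^n$, the matrix $H$ maps columns of the first kind to $0$ and the last column to the integer vector $a_i$. So $HD$ is integral. Since $H^\top=U^\top B^{-1}$, property 1 follows.

Each $\beta^je_{i0}-e_{ij}$ is an integer combination of columns of the first kind. Hence
$$\nu_ie_{i0}=\sum_j\gamma_{ij}e_{ij}+\sum_j\gamma_{ij}(\beta^je_{i0}-e_{ij})=Dc_i$$
for some $c_i\in\mathbb Z^r$. Choose $E$ with short columns and $E\equiv N\sum_{i\le i_0}v_ic_i^\top$ modulo $B\mathbb Z^n$. By (4),
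$$ED^\top\equiv N\sum_{i\le i_0}\nu_iv_ie_{i0}^\top\equiv0.$$
Next, $HDc_i=\nu_i\{a_i/\nu_i\}\in a_i+\nu_i\mathbb Z^n$. Since $HD$ is integral,
$$E(HD)^\top\equiv N\sum_{i\le i_0}v_i(HDc_i)^\top\equiv N\sum_{i\le i_0}v_ia_i^\top\equiv NI.$$
The last step uses $\nu_i\mid N$ for $i>i_0$. Multiplying the last two displays by $B^{-1}$ gives property 2. ∎

**Proof of Theorem 2(a).** Take $\beta=2^{Lt}$. As $|\det B|\le2^{6Ln}$, we have $r\le12n/t$. Put $F=ED^\top U^\top$. Whatever $N$ is, $\|F\|\le2^{O(L)}\beta$. Thus (2) holds with $N=2^{CL}\beta N_0$ for a large constant $C$, and with $\ell=O(t)$.

Storing $E$ and $U$ takes $O(nrL)$ bits. Storing $D$, $N$ and $\ell$ takes $O(nL)$ bits. Lemma 2 completes the proof. ∎

**Proof of the upper bound in Theorem 1.** If $d\le n/K$, store the first $d$ columns of $A^{-1}$ rounded to words. This takes $O(ndw)$ bits and gives every minimizer to within $n2^{-w}$. If $K$ is below an absolute constant, storing $A$ takes $O(n^2w/K)$ bits.

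In the remaining case, apply Theorem 2(a) to $2^wA$ and $b=2^w(\theta,0)$, with $L=w$. A product with a vector of $4w$-bit integers costs four gradient calls, one for each $w$-bit digit. We may therefore take $t=\Omega(K)$. The optimality gap is at most $2^{-2w}\kappa^2\le\varepsilon$. ∎

## Appendix B. Proof of Theorem 2(b)

Use Lemma 3 with $t=\lceil\sqrt n\rceil$ and $\beta=2^{Lt}$. Put $k=6t$, so that $r\le2k$, and put $R=2^{7L}$.

Applying the dense factors $E$ and $U$ to numbers of $O(k)$ words costs $\tilde O(n^2)$. If $k<2\log(nR)$, then $\sqrt n=O(L)$, and this cost is already $\tilde O(n^{3/2})$. So assume $k\ge2\log(nR)$. We replace each dense factor by a sparse matrix times a small matrix.

**Lemma 4 (Sparse generators).** *Let $B'$ be $B$ or $B^\top$. One can sample in polynomial time a matrix $V\in\mathbb Z^{n\times4k}$ with $O(L)$-bit entries, and compute an integer $N_1\ge1$, such that the following holds with probability at least $1/2$. We have $\mathrm{nnz}(V)=O(nL)$ and $N_1\le2^{7k+2}$, and for every $y\in\mathbb Z^n$ the congruence*
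$$N_0Vc\equiv N_0N_1y\pmod{B'\mathbb Z^n} \tag{5}$$
*has an integer solution with $\|c\|\le2^{O(kL)}$.*

*Proof.* Let $\mathcal G=N_0(\mathbb Z^n/B'\mathbb Z^n)$, and let $\psi:\mathbb Z^n\to\mathcal G$ be the surjection $y\mapsto N_0y$. Let $N_1$ be the index of $\psi(V\mathbb Z^{4k})$ in $\mathcal G$, which is computable by [20].

**Step 1: Characters.** Through $\psi$, the characters of $\mathcal G$ form a subgroup $\widehat{\mathcal G}\cong\mathcal G$ of $(B')^{-\top}\mathbb Z^n/\mathbb Z^n$. By property 3 of Lemma 3, multiplication by $m\ge1$ on $\widehat{\mathcal G}$ has a kernel of size at most $m^k$.

Distinct points of $(B')^{-\top}\mathbb Z^n$ are more than $1/R$ apart in the maximum norm. So rounding each coordinate to the nearest multiple of $1/R$, modulo 1, is injective on $\widehat{\mathcal G}$. Let $\mathrm{wt}(\xi)$ be the number of nonzero coordinates of $\xi$ after rounding. For every real $j\ge0$, at most $(nR)^j$ characters have weight at most $j$.

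**Step 2: The distribution of $V$.** Define
$$\Phi_h(x)=\Big|\frac1h\sum_{a=0}^{h-1}e^{2\pi iax}\Big|^2=\sum_{|m|<h}\frac{h-|m|}{h^2}e^{2\pi imx}.$$
We have $\Phi_{2R}(x)\le1/4$ when $\mathrm{dist}(x,\mathbb Z)\ge1/(2R)$. Also $\Phi_{hh'}(x)=\Phi_h(x)\Phi_{h'}(hx)\le\Phi_h(x)$.

Let $q\le1$ be the least integer power of two that is at least $2\log(nR)/k$. Draw the entries of $V$ independently. With probability $q$, an entry is the difference of two independent uniform elements of $\{0,\dots,2R-1\}$. Otherwise it is zero. Then $\mathbb E\,\mathrm{nnz}(V)=O(nL)$, and a column $v$ satisfies
$$\varphi(\xi):=\mathbb Ee^{2\pi i\langle v,\xi\rangle}=\prod_{j=1}^n\big(1-q+q\Phi_{2R}(\xi_j)\big)\in\big[0,\ e^{-q\,\mathrm{wt}(\xi)/2}\big].$$

**Step 3: Few characters are nearly trivial on a column.** Let $h_*$ be the least power of two with $h_*\ge\max\{8,2|\mathcal G|^{1/(4k)}\}$. Then $\log h_*=O(kL)$. Put $\omega(\xi)=\mathbb E\,\Phi_{h_*}(\langle v,\xi\rangle)$. For every power of two $4\le h\le h_*$,
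$$\omega(\xi)\le\mathbb E\,\Phi_h(\langle v,\xi\rangle)\le\frac1h+\max_{1\le m<h}\varphi(m\xi).$$

If $\omega(\xi)>2/h$, then some $m<h$ has $\mathrm{wt}(m\xi)\le(2\log h)/q\le k\log h/\log(nR)$. There are at most $h$ choices of $m$, at most $h^k$ choices of $m\xi$, and at most $h^k$ preimages of each. So at most $h^{3k}$ characters have $\omega(\xi)>2/h$. Summing over dyadic ranges,
$$\sum_\xi\omega(\xi)^{4k}\le4^{3k}+\sum_{h=4,8,\dots,h_*/2}(2h)^{3k}(2/h)^{4k}+|\mathcal G|(2/h_*)^{4k}\le2^{7k}.$$

**Step 4: Covering.** Let $c,c'$ be independent and uniform in $\{0,\dots,h_*-1\}^{4k}$. By orthogonality of characters,
$$\mathbb E_V\Pr_{c,c'}[\psi(Vc)=\psi(Vc')]=\frac1{|\mathcal G|}\sum_\xi\omega(\xi)^{4k}\le\frac{2^{7k}}{|\mathcal G|}.$$
By Markov's inequality, with probability at least $1/2$ both this collision probability and $\mathrm{nnz}(V)$ are at most four times their means. The symmetric set $S=\{\psi(Vc):\|c\|_\infty\le h_*\}$ then has at least $2^{-7k-2}|\mathcal G|$ elements. It generates $\psi(V\mathbb Z^{4k})$, so $N_1\le2^{7k+2}$.

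Along a shortest path in the Cayley graph of $S$, the translates of $S$ centered at every third vertex are disjoint. The diameter is therefore at most $3\cdot2^{7k+2}$. Since $N_1\psi(y)$ lies in the generated subgroup, (5) has a solution with $\|c\|_\infty\le3\cdot2^{7k+2}h_*$. ∎

**Finding the coefficients.** The solutions of (5) form a coset of a full-rank lattice in $\mathbb Z^{4k}$, computable in polynomial time [20]. In dimension $4k$, Babai's algorithm [22] finds in polynomial time an element of the coset at most $2^{2k}$ times longer than the shortest. Its norm is still $2^{O(kL)}$. All size bounds that we use can be checked, and we resample if one fails.

**The new correction.** Apply Lemma 4 with $B$ to the columns of $E$, and with $B^\top$ to the columns of $U$. This gives
$$\tilde E=N_0VW\equiv N_0N_1E\pmod{B\mathbb Z^n},\qquad\tilde U=N_0V'W'\equiv N_0N_1'U\pmod{B^\top\mathbb Z^n},$$
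where $W,W'\in\mathbb Z^{4k\times r}$ have $O(kL)$-bit entries.

The matrices $D^\top U^\top B^{-1}$ and $B^{-1}ED^\top$ are integral, and they remain so when $E$ or $U$ is changed within its congruence class. Such a change therefore alters $B^{-1}ED^\top U^\top B^{-1}$ only by an integer matrix. It follows that
$$\tilde F=\tilde ED^\top\tilde U^\top,\qquad\tilde N=N_0^2N_1N_1'N$$
satisfy the integrality condition in (2). The bound $\|\tilde F\|\le2^{O(kL)}$ does not depend on $N$. Taking $N=2^{CkL}N_0$ for a large constant $C$ gives all of (2), with $\ell=O(k)$.

**Costs.** The matrices $W,W'$ occupy $O(k^3L)$ bits. The matrices $V,V'$ occupy $O(nL^2)=O(nkL)$ bits, since $L=O(k)$. The whole memory is $O(n^{3/2}L)$ bits.

Applying $\tilde F=N_0^2VWD^\top W'^\top V'^\top$ modulo $p^\ell$ takes $O(nL+k^2)=O(nL)$ operations on $O(kL)$-bit integers. Forming $\tilde Nb$ and the output takes $O(n)$ more. With fast integer arithmetic this is $n^{3/2}L^2\,\mathrm{polylog}(nL)$ bit operations. Lemmas 1 and 2 complete the proof. ∎

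## Appendix C. Proof of the lower bound in Theorem 1

Apart from the parameters of Section 3, the notation here is independent of the earlier appendices. We replace $\kappa$ by $\bar\kappa$, which only shrinks the class of matrices, so that $\kappa\le n^2$. By making $c$ small, we may assume that $\kappa$, and hence $n$, exceeds any fixed constant.

For a matrix $X$ with singular values $s_1(X)\ge s_2(X)\ge\cdots$, write
$$\|X\|_{(j)}=\prod_{i\le j}s_i(X),\qquad\Delta(X)=\prod_i\max\{1,s_i(X)\}=\max_{j\ge0}\|X\|_{(j)}.$$
The quantity $\|X\|_{(j)}$ is the norm of the $j$-th exterior power of $X$, so it is submultiplicative. We write $X^+$ for the pseudoinverse.

### C.1 Two matrix lemmas

**Lemma 5.** *There is an absolute constant $c_0>0$ such that, for $k\ge8$ and $T\le k/2$, a standard Gaussian $k\times T$ matrix $\Xi$ satisfies*
$$\mathbb E\,\Delta(c_0\sqrt k\,\Xi^+)^{k/4}\le2.$$

*Proof.* Fix $1\le j\le T$. Let $\Gamma$ be an independent standard Gaussian $T\times j$ matrix, and put $\zeta=\det(\Gamma^\top(\Xi^\top\Xi)^{-1}\Gamma)$. By the Wishart identities [23, Theorems 3.2.11 and 3.2.15], $\zeta$ is distributed as
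$$\prod_{i=1}^j\chi^2_{T-j+i}\Big/\prod_{i=1}^j\chi^2_{k-T+i},$$
with independent factors.

Let $O$ contain the top $j$ orthonormal eigenvectors of $(\Xi^\top\Xi)^{-1}$. Then $\zeta\ge\|\Xi^+\|_{(j)}^2\det(O^\top\Gamma)^2$. The last factor is independent of $\Xi$ and distributed as $\prod_{i=1}^j\chi_i^2$.

Take moments of order $a=k/8$. Using $\mathbb E(\chi_\nu^2)^a=2^a\Gamma(\nu/2+a)/\Gamma(\nu/2)$, where $\Gamma(\cdot)$ is the gamma function, and Stirling's formula,
$$\mathbb E\|\Xi^+\|_{(j)}^{2a}\le\left(\frac{\mathbb E(\chi_k^2)^a\ \mathbb E(\chi_{k/2}^2)^{-a}}{\mathbb E(\chi_1^2)^a}\right)^j\le(C/k)^{aj}.$$
With $c_0^2=1/(2C)$, this gives $\mathbb E\|c_0\sqrt k\,\Xi^+\|_{(j)}^{k/4}\le2^{-j}$. Sum over $j\ge0$. ∎

**Lemma 6.** *If $J$ is a nilpotent $T\times T$ matrix, $r\le T$ and $|z|\le1/4$, then*
$$\|(I-zJ)^{-1}\|_{(r)}\le2^r\Delta(J)^3.$$

*Proof.* Truncating singular values gives $J=J_1+J_2$, with $\|J_1\|\le1$ and $s_i(J_2)=\max\{s_i(J)-1,0\}$. For complex $|z|\le1/2$, factor
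$$I-zJ=(I-zJ_1)S(z),\qquad S(z)=I-z(I-zJ_1)^{-1}J_2.$$
Here $\|(I-zJ_1)^{-1}\|\le2$, so $s_i(S(z))\le1+s_i(J_2)=\max\{1,s_i(J)\}$.

Since $\det(I-zJ)=1$, the analytic function $\det S(z)$ has no zero in the disc. Thus $\log\Delta(J)-\log|\det S(z)|$ is harmonic and nonnegative, and it equals $\log\Delta(J)$ at $z=0$. Harnack's inequality bounds it by $3\log\Delta(J)$ for $|z|\le1/4$. Hence $|\det S(z)|\ge\Delta(J)^{-2}$ there, and
$$\|S(z)^{-1}\|_{(r)}=\frac{\|S(z)\|_{(T-r)}}{|\det S(z)|}\le\Delta(J)^3.$$
The factor $(I-zJ_1)^{-1}$ contributes at most $2^r$. ∎

### C.2 A direct product theorem

Choose large absolute constants $C_1,C_2$, and set
$$m=\lceil C_1\log^2\kappa\rceil,\quad k=\Big\lfloor\frac n{400m}\Big\rfloor,\quad\gamma=\frac{C_2\sqrt m}\kappa,\quad\delta=\frac{c_0}{2e^6},\quad R=1+\frac3{c_0}\sqrt{\frac nk}.$$
For large $\kappa$ we have $k\ge n/(800m)\ge\sqrt n$ and $1/\kappa\le\gamma\le1/4$.

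Let $\sigma_j=\gamma^{(j-1)/(m-1)}$ for $1\le j\le m$. Since $R=O(\sqrt m)$, a large enough $C_1$ ensures that every $\sigma\in[\gamma,1]$ can be written, for some $j$, as

$$\sigma=(1+\tau)\sigma_j,\qquad|\tau|\le\frac{\log\kappa}{m-1}\le\frac1{4R}. \tag{6}$$

Let $G$ be a standard Gaussian $n\times mk$ matrix, and let $\Sigma=\mathrm{diag}(\sigma_1I_k,\dots,\sigma_mI_k)$. Call a list of vectors *$r$-winning* if $\|G\|\le3\sqrt n$ and the span of the list contains an $r$-dimensional subspace on which
$$\|G^\top x\|\le\delta\sqrt k\,\|x\|.$$

**Proposition 1.** *Let $1\le r\le T\le k/2$ and $T<r/(2\sqrt\gamma)$. For any randomized algorithm making $T$ adaptive real queries $x\mapsto G\Sigma G^\top x$, the queries are $r$-winning with probability at most $2me^{-kr/4}$.*

*Proof.* Fix the coins of the algorithm. By Gram–Schmidt and padding, we may assume that the queries $x_1,\dots,x_T$ are orthonormal. Put $y_t=G^\top x_t$ and $Y=[y_1,\dots,y_T]$.

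**Step 1: A nilpotent description of the run.** At step $t$, reveal $y_t$ and then the answer $G\Sigma y_t$. Each is a linear measurement of $G$ determined by what was revealed earlier. Let $S_t=\mathrm{span}\{\Sigma y_i:i<t\}$. Given the past, the block of $G$ from $S_t^\perp$ to $\{x_1,\dots,x_{t-1}\}^\perp$ is therefore still standard Gaussian. In particular, the component of $y_t$ in $S_t^\perp$ is standard Gaussian on that subspace.

Add to this component an independent standard Gaussian vector in $S_t$, and call the sum $\xi_t$. Then $\Xi=[\xi_1,\dots,\xi_T]$ is a standard Gaussian matrix, and $y_t-\xi_t\in S_t$. Hence
$$Y=\Sigma YH+\Xi$$
for some strictly upper triangular $T\times T$ matrix $H$.

Define $P(\sigma)=(I-\sigma H)^{-1}$. Split $Y$ and $\Xi$ into blocks $Y_j,\Xi_j$ of $k$ rows. Then $Y_j(I-\sigma_jH)=\Xi_j$, so almost surely

$$P(\sigma_j)=\Xi_j^+Y_j. \tag{7}$$

By Lemma 5 and Markov's inequality, outside an event of probability $2me^{-kr/4}$,

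$$\Delta(c_0\sqrt k\,\Xi_j^+)\le e^r\quad\text{for all }j. \tag{8}$$

We show that the queries cannot be $r$-winning when (8) holds.

**Step 2: A polynomial that is small on $[\gamma,1]$.** Suppose that they are. Then $\|Y\|\le3\sqrt n$, and some $T\times r$ matrix $O$ with orthonormal columns has $\|YO\|\le\delta\sqrt k$. Let $O_\perp$ complete $O$ to an orthogonal matrix. Since $\det(I-\sigma H)=1$, Jacobi's identity for complementary minors gives
$$q(\sigma):=\det\big(O^\top P(\sigma)O\big)=\det\big(O_\perp^\top(I-\sigma H)O_\perp\big).$$
So $q$ is a polynomial of degree at most $T$ with $q(0)=1$.

Take $\sigma\in[\gamma,1]$, with $j$ and $\tau$ as in (6). The matrix $J=(P(\sigma_j)-I)/R$ is nilpotent. By (7),
$$s_i(J)\le\frac{1+(R-1)\,s_i(c_0\sqrt k\,\Xi_j^+)}R,$$
so (8) gives $\Delta(J)\le e^r$.

Direct expansion shows that $(I-\sigma H)P(\sigma_j)=I-\tau RJ$. These matrices commute, so $P(\sigma)=(I-\tau RJ)^{-1}\Xi_j^+Y_j$. By Lemma 6 and (8),
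$$|q(\sigma)|\le\|(I-\tau RJ)^{-1}\|_{(r)}\,\|\Xi_j^+\|_{(r)}\,\|Y_jO\|^r\le2^re^{3r}\cdot\frac{e^r}{(c_0\sqrt k)^r}\cdot(\delta\sqrt k)^r=e^{-2r}.$$

**Step 3: Contradiction.** The extremal property of Chebyshev polynomials gives
$$1=q(0)\le\Big(\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\Big)^T\max_{[\gamma,1]}|q|\le e^{4T\sqrt\gamma-2r}<1.\qquad∎$$

### C.3 From fixed-point queries to real queries

The upper bound exploits the arithmetic of exact answers, so a bound for continuous random matrices does not suffice by itself. The next lemma closes this gap. It preserves probabilities up to a constant factor, which matters because the probability in Proposition 1 is exponentially small.

Let $\mathcal L$ be the lattice of symmetric matrices with entries in $2^{-w}\mathbb Z$, with the Frobenius norm. Put $\rho=2^{-w/4}$ and $\eta=1/(4n)$. Given a real symmetric $A_0$, draw $A\in\mathcal L$ with probability proportional to its *mass* $\exp(-\pi\|A-A_0\|_F^2/\rho^2)$.

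We use the following facts [24, Lemmas 3.3 and 4.4, with Poisson summation]. Suppose that a lattice $\Lambda$ of rank $D$ contains $D$ independent vectors of length at most $\rho\sqrt{\pi/\log(2D(1+1/\eta))}$. Then, for every $a$ in its span,
$$\sum_{v\in\Lambda}e^{-\pi\|v-a\|^2/\rho^2}\in(1\pm\eta)\frac{\rho^D}{\det\Lambda}. \tag{9}$$
Moreover, the terms with $\|v-a\|>\rho\sqrt D$ make up at most a fraction $\frac{1+\eta}{1-\eta}2^{-D}$ of this sum.

**Lemma 7 (Simulation).** *Consider a deterministic algorithm that makes $T\le n$ exact queries $x\mapsto Ax$ at vectors of words. There is a randomized algorithm making at most $12T$ real queries $x\mapsto A_0x$ with the following property. For every $A_0$, it produces each output with at least half the probability that the original algorithm does.*

*Proof.* Put $h=\lfloor2^{w/4}\rfloor$. After queries $x_1,\dots,x_t$, let $V_t$ be the span of all $u\in\mathbb Z^n$ that satisfy $\|u\|_\infty\le h$ and are orthogonal to those queries. These subspaces decrease with $t$.

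Let $j$ be the codimension of $V_t$, and choose $j$ coordinates whose span meets $V_t$ trivially. On $\{0,\dots,h\}^j$, placed in these coordinates, the map $u\mapsto(\langle u,2^wx_i\rangle)_{i\le t}$ is injective. Hence
$$(h+1)^j\le(2nh2^{2w}+1)^t\le2^{3wt},$$
which gives $j\le12t$. The simulator can thus keep $A_0$ known on $V_t^\perp$ with at most $12T$ queries in all.

Let $\mathcal L_t$ consist of the matrices in $\mathcal L$ whose range lies in $V_t$. It contains $2^{-w}(uv^\top+vu^\top)$ for all $u,v$ as in the definition of $V_t$. These matrices span all symmetric matrices with range in $V_t$, and they have length at most $2n2^{-w/2}$. By Assumption 2, (9) applies to $\mathcal L_t$.

Let $\Pi_t$ be the orthogonal projector onto $V_t$, and put $\pi_t(X)=X-\Pi_tX\Pi_t$. By (9), the total mass of a coset $X+\mathcal L_t$ equals

$$\exp\big(-\pi\|\pi_t(X)-\pi_t(A_0)\|_F^2/\rho^2\big) \tag{10}$$

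times a constant depending only on $V_t$, up to a factor $1\pm\eta$. The simulator can evaluate (10), because $\pi_t(A_0)$ depends only on the restriction of $A_0$ to $V_t^\perp$.

The coset $A+\mathcal L_t$ determines the first $t$ answers, and hence the next query. So the true run can be generated step by step, choosing a coset of $\mathcal L_t$ inside the current coset of $\mathcal L_{t-1}$ with probability proportional to its mass. The simulator does the same with the weights (10). Each transition probability is multiplied by at least $(1-\eta)/(1+\eta)$. Each complete run therefore keeps at least a fraction $(1-2\eta)^n\ge1/2$ of its probability. ∎

### C.4 Completion of the proof

Consider a scheme with $M$ bits and $K$ calls. Set
$$\lambda=\frac2\kappa,\qquad A_0=\lambda I+\frac{G\Sigma G^\top}{18n},\qquad u=\min\Big\{d,\Big\lfloor\frac k{26K}\Big\rfloor\Big\},\qquad r=\lceil u/4\rceil.$$
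The bound on $K$ ensures that $u\ge1$. Draw $A$ from $A_0$ as in Section C.3. Run the scheme on the parameters $\theta=e_1,\dots,e_u$, and call the outputs $\hat x_1,\dots,\hat x_u$.

**Step 1: The instance is admissible.** Standard bounds on the extreme singular values of Gaussian matrices [25], together with the tail bound after (9), show that the following hold together with probability at least $3/4$:

- all singular values of $G$ lie in $[\sqrt n/2,\,3\sqrt n]$;
- the first $u$ rows of $G$ form a matrix of norm at most $\sqrt n/4$;
- $\|A-A_0\|\le\rho n\le\kappa^{-3}$.

Fix such $G$ and $A$. Then $A$ satisfies Assumptions 1 and 2. By Markov's inequality, at least $u/2$ outputs are $\varepsilon$-optimal with probability at least $1/3$ over the coins. We show that the outputs are then $r$-winning.

**Step 2: Exact solutions are almost flat directions.** Let $\Pi$ be the projector onto the range of $G$, and let $b$ be a unit vector in the span of $e_1,\dots,e_u$. Then $\|\Pi b\|\le2\|G^\top b\|/\sqrt n\le1/2$.

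Put $x^\circ=\lambda A_0^{-1}b$. We have $(I-\Pi)x^\circ=(I-\Pi)b$, so $\|x^\circ\|\ge\sqrt3/2$. On the range of $G$, the eigenvalues of $A_0$ are at least $\gamma/72$. For large $C_2$ it follows that
$$\|G^\top x^\circ\|\le3\sqrt n\cdot\frac{36\lambda}\gamma=\frac{216}{C_2}\sqrt{\frac nm}\le\frac{\delta\sqrt k}4.$$

**Step 3: So are the computed solutions.** Since $\varepsilon\le1$, a successful output satisfies $\|\hat x_i-A^{-1}e_i\|\le\sqrt{2\kappa}$. Also $\|A^{-1}-A_0^{-1}\|\le1/\kappa$. Hence
$$\|\lambda\hat x_i-\lambda A_0^{-1}e_i\|\le3/\sqrt\kappa.$$
Form the matrix whose columns are these errors, over the successful indices. By its Frobenius norm, at most half of its singular values exceed $5/\sqrt\kappa$. So it has norm at most $5/\sqrt\kappa$ on some subspace of dimension $r$.

For a unit vector $b$ in that subspace, $x=\lambda\sum_ib_i\hat x_i$ is within $5/\sqrt\kappa$ of $x^\circ$. As $n/k=O(\log^2\kappa)$ and $\kappa$ is large,
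$$\|x\|\ge\frac12,\qquad\|G^\top x\|\le\frac{\delta\sqrt k}4+15\sqrt{\frac n\kappa}\le\frac{\delta\sqrt k}2.$$
Thus the outputs are $r$-winning with overall probability at least $1/4$.

**Step 4: Removing the memory.** Fix the coins and any string in $\{0,1\}^M$. Run the online procedure with that string on the $u$ parameters, stopping any run that attempts an illegal query or exceeds $K$ calls. This is a deterministic algorithm making at most $uK$ word queries to $A$.

Simulate it by Lemma 7, and then query its $u$ outputs. This takes at most $T=13uK\le k/2$ real queries to $A_0$, or equivalently to $G\Sigma G^\top$. Since $1/\sqrt\gamma$ has order $\sqrt{\kappa/\log\kappa}$, the bound on $K$ gives
$$T\le52rK<r/(2\sqrt\gamma).$$
By Proposition 1 and Lemma 7, the outputs for this fixed string are $r$-winning with probability at most $4me^{-kr/4}$.

The true memory is one of the $2^M$ strings. A union bound, averaged over the coins, gives
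$$\tfrac14\le2^M\cdot4me^{-kr/4}.$$
Since $k\ge\sqrt n$ and $m=O(\log^2n)$, we conclude that
$$M=\Omega(kr)=\Omega\Big(\frac nm\min\Big\{d,\frac n{mK}\Big\}\Big)=\Omega\Big(\frac{n\min\{d,n/K\}}{\log^4\kappa}\Big).\qquad∎$$
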